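# The Exact Sample Threshold of Online PCA with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the leading constant, how many samples are needed to find a principal component in one pass with limited memory. The data are Gaussian in dimension $d$, and the covariance matrix has one leading eigenvalue above any fixed finite set of eigenvalue levels. For every memory size $S$ between $d\log^6 d$ and $d^{2-\delta}$ bits, there is a sharp threshold at $\rho^{-1}d\log(d^2/S)$ samples. Below it every algorithm fails, and above it a linear iteration succeeds. The exponent $\rho$ is the value of a variational problem for polynomials. Oja's iteration with a constant learning rate has exponent $\rho$ exactly when there is one level. In general its exponent can be smaller by an arbitrarily large factor.

**Key words.** Principal component analysis, Streaming algorithms, Memory–sample tradeoff, Oja's algorithm

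**AMS subject classifications.** 62H25, 68W27, 68Q17, 60B20

## 1 Introduction

Principal component analysis (PCA) estimates the leading eigenvector $v$ of a covariance matrix $\Sigma$ from independent samples. We consider Gaussian samples in $\mathbb R^d$ with
$$\Sigma=\lambda vv^T+\sum_{b=1}^q\mu_bP_b,\qquad \lambda>\mu_1>\dots>\mu_q>0,\tag{1.1}$$
where $P_b$ projects onto an eigenspace of dimension about $\nu_bd$. The case $q=1$ is the spiked model with white noise. Offline PCA stores the empirical covariance matrix. Its leading eigenvector starts to correlate with $v$ at $d/\rho_{\rm off}$ samples [2, 5], where
$$\frac1{\rho_{\rm off}}=\sum_b\frac{\nu_b\mu_b^2}{(\lambda-\mu_b)^2}.$$

Online PCA reads each sample once and keeps far fewer than $d^2$ bits. The standard method is Oja's iteration $w\leftarrow w+\eta XX^Tw$, followed by normalization [17]. Jain et al. [14], Allen-Zhu and Li [1] and Huang et al. [13] proved that its error rate is nearly the offline one. Liang [15] addressed the remaining logarithmic factor for large sample sizes. Recent work treats operator-norm rates [22], averaging [19] and gap-free bounds [12].

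These rates take effect only after an initial phase. For white noise, Mitliagkas et al. [16] showed that $O(d\log d)$ samples suffice. Dey [9] located a phase transition for Oja's algorithm on this scale; see also Ben Arous et al. [4]. These are statements about particular algorithms. To decide whether an online method is optimal, one must compare it with every algorithm having the same memory.

Lower bounds for all algorithms are known for tensor PCA [10], sparse PCA [11], non-Gaussian component analysis [18] and adversarial streams [20]. They do not give the threshold for (1.1). Simchowitz et al. [21] proved a logarithmic lower bound for finding an eigenvector by matrix–vector queries. A streaming algorithm, however, may keep any function of its data.

We prove that the threshold over all algorithms with $S$ bits is
$$n_*=\frac d\rho\,\log\frac{d^2}{S},\tag{1.2}$$
where $\rho$ is defined in (2.4). Table 1.1 compares this with earlier results.

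| Paper | Noise spectrum | Algorithms | Result |
|---|---|---|---|
| [2, 5] | general | offline PCA | threshold $d/\rho_{\rm off}$ |
| Mitliagkas et al. [16] | white | block power method | $O(d\log d)$ samples suffice |
| [1, 12–15, 19, 22] | general | Oja and variants | error rates after an initial phase |
| Dey [9] | white | Oja | transition at order $d\log d$ |
| This paper | any finite set of levels | all, with $S$ bits | sharp threshold (1.2) |

*Table 1.1: Comparison of some results.*

We also obtain the following.

- Linear iterations are optimal among all algorithms, including the leading constant.
- We have $\rho\le\rho_{\rm off}$. Limited memory therefore costs a factor of at least $\log(d^2/S)$ in samples.
- If $q\ge2$, two extra vectors of memory strictly improve the exponent of Oja's iteration with its best constant learning rate.

The main step is Lemma 3.2. It shows that an algorithm with subquadratic memory sees a hidden direction only through time-ordered polynomials in its data. Reductions of this kind are known for first-order methods [6] and for matrix–vector queries [7], where the form of each message is prescribed. Here the messages are arbitrary. We use the Fisher information bound for short messages of Barnes et al. [3], and integration by parts on the orthogonal group as in the Schwinger–Dyson equations [8]. Momentum for PCA was studied in [23]. The transfer-function description of stochastic iterations in Section 3.4 is close to that of Yarotsky [24].

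Section 2 gives the model, the exponent and the algorithm. Section 3 states the main lemmas and derives the theorems from them. Section 4 proves the lemmas, and Section 5 lists open problems.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|x\|_{L^2}=(\mathrm E|x|^2)^{1/2}$. Logarithms are natural. Constants $c,C$ may depend on the spectrum, and in the lower bound on the parameter $\sigma$ introduced there. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with all other parameters fixed, unless another limit is indicated.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-K})$ for every $K$. The variables whose expectations we estimate have moments bounded by powers of $d$. Such complements are therefore negligible, and we discard them without comment.

## 2 Preliminaries

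### 2.1 Model and Assumptions

**Assumption 2.1.** The numbers $\lambda,\mu_b$ in (1.1) and the weights $\nu_b>0$, with $\sum_b\nu_b=1$, are fixed and known. The ranks $d_b$ of $P_b$ satisfy $\sum_bd_b=d-1$ and $d_b/d\to\nu_b$. The samples are i.i.d. $N(0,\Sigma)$.

**Definition 2.1.** An *$S$-bit online algorithm* keeps a state in $\{0,1\}^S$. Each new state is a measurable function of the old state, the new sample, the time and a random seed. The output is a unit vector $\hat v$ determined by the last state and the seed. The seed is independent of the data and does not count as memory.

We use these standard facts [25, 26]:

- Gaussian concentration and the Gaussian Poincaré inequality.
- The singular values of a standard Gaussian $d\times m$ matrix $Z$, $m\le d$, lie in $[\sqrt d-\sqrt m-t,\sqrt d+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$.
- Chevet's inequality, $\mathrm E\|AZB\|\le\|A\|_F\|B\|+\|A\|\|B\|_F$.
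- The Marchenko–Pastur law: if $m/d\to y$, the limit $G$ of $d^{-1}\operatorname{tr}(z-ZZ^T/d)^{-1}$ at real $z>(1+\sqrt y)^2$ is the solution in $(0,1/(1+\sqrt y))$ of $z=1/G+y/(1-G)$.

Also, for Lipschitz $f$, the map $D\mapsto f((DD^T)^{1/2})$ is Lipschitz in the Frobenius norm, with a constant independent of the dimensions [27].

### 2.2 Filters and Their Exponent

A *filter* is a nonzero real polynomial $F(x_1,\dots,x_r)$ of degree at most one in each variable. Write $F(\lambda)=F(\lambda,\dots,\lambda)$. Let $\hat\Sigma_1,\dots,\hat\Sigma_r$ be the empirical covariance matrices of consecutive batches of $\lfloor hd\rfloor$ samples. Define $F(\hat\Sigma)$ by substituting $\hat\Sigma_t$ for $x_t$, with later batches on the left.

On affine functions $f$ of one variable, define the quadratic forms
$$\kappa^h_{bb'}(f)=\mathbf 1_{b=b'}f(\mu_b)^2+h^{-1}\nu_b\mu_b\mu_{b'}(f')^2.\tag{2.1}$$
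A filter is a tensor in $r$ copies of this space of functions. Put
$$\begin{aligned}Q_a(F)&=\sum_{b_1,\dots,b_r}(\kappa^h_{b_1a}\otimes\kappa^h_{b_2b_1}\otimes\dots\otimes\kappa^h_{b_rb_{r-1}})(F)\\&=\sum_{I\subset\{1,\dots,r\}}\sum_{b}\Big(\prod_{t\in I}\frac{\nu_{b_t}\mu_{b_t}\mu_{b_{t-1}}}h\Big)\big(\partial_IF(\mu_{b_1},\dots,\mu_{b_r})\big)^2.\end{aligned}\tag{2.2}$$
The last sum is over paths with $b_0=a$ and $b_t=b_{t-1}$ for $t\notin I$.

For a batch of $m$ samples and symmetric $A$, we have $\mathrm E\,\hat\Sigma A\hat\Sigma=\Sigma A\Sigma+m^{-1}(\Sigma A\Sigma+\operatorname{tr}(A\Sigma)\Sigma)$. Applying this to one batch at a time gives
$$\mathrm E\,F(\hat\Sigma)^TF(\hat\Sigma)=\sum_a(Q_a(F)+o(1))P_a+O(1)vv^T.\tag{2.3}$$
Also $\mathrm E\,F(\hat\Sigma)v=F(\lambda)v$. So $F(\lambda)^2$ measures the gain of the signal, and $Q_a(F)$ measures the gain of the noise.

**Definition 2.2.** The *exponent* of the spectrum is
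$$\rho=\sup_{h>0,\ r\ge1,\ F}\ \frac1{rh}\log\frac{F(\lambda)^2}{\max_aQ_a(F)}.\tag{2.4}$$

We also write $K(h,r)=\max_FF(\lambda)^2/Q_1(F)$. It is at least $1$ and nondecreasing in $r$.

**Lemma 2.1.**

1. $Q_b(F)\le C(1+rh)Q_a(F)$ for all $a,b$. Hence $K(h,r)\le C(1+rh)e^{\rho rh}$.
2. $\rho\le\rho_{\rm off}$.
3. If all eigenvalues are decreased by $\zeta\in(0,\mu_q)$, the new exponent is at most $\rho/\chi$, where $\chi=(1-\zeta/\mu_q)^2$. The new $K(h,r)$ is at most the old $K(h/\chi,r)$.

*Proof.* If $G$ has degree at most one in each variable, then
$$G(y,\dots,y)=G(x,\dots,x)+(y-x)\sum_s\partial_sG(x,\dots,x,\cdot\,,y,\dots,y),\tag{2.5}$$
where the dot is in position $s$.

For item 1, take a term of $Q_b(F)$. Apply (2.5) to $\partial_IF$, in the variables preceding $I$, with $x=\mu_a$ and $y=\mu_b$. The first resulting term occurs in $Q_a(F)$ with comparable weight. The $s$th occurs there with the set $I\cup\{s\}$ and an extra weight $\nu_b\mu_b\mu_a/h$. Each term of $Q_a(F)$ arises at most twice. Cauchy–Schwarz gives the claim.

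For item 2, let $p_b=\rho_{\rm off}\nu_b\mu_b^2/(\lambda-\mu_b)^2$, so that $\sum_bp_b=1$. Apply (2.5) with $y=\lambda$ and $x=\mu_b$, and average over $b$ with weights $p_b$. Repeat this in the variables after $s$. This expresses $F(\lambda)$ through the derivatives in (2.2).

A path with $|I|=l$ and successive levels $a_0,\dots,a_l$ has coefficient $p_{a_l}\prod_{i<l}p_{a_i}(\lambda-\mu_{a_i})$. Its weight in (2.2) is at least $ch^{-l}\prod_{i<l}\nu_{a_i}\mu_{a_i}^2$. Since $\sum_bp_b^2(\lambda-\mu_b)^2/(\nu_b\mu_b^2)=\rho_{\rm off}$, Cauchy–Schwarz gives
$$F(\lambda)^2\le C(1+h\rho_{\rm off})^r\max_aQ_a(F).$$
The quantity $\max_aQ_a$ is submultiplicative under concatenation of filters. Applying the inequality to many copies of $F$ removes $C$.

For item 3, translate the variables by $\zeta$. The new form $\kappa^h_{bb'}$ then dominates the old form $\kappa^{h/\chi}_{bb'}$. ∎

### 2.3 Rotation Scores

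The orthogonal group acts on vectors and data matrices by left multiplication, and on $\Sigma$ by conjugation. For antisymmetric $A$, let $\partial_A$ be the derivative along $e^{sA}$ at $s=0$. Write $\partial_{ij}$ when $A=e_ie_j^T-e_je_i^T$. The *rotation score* of a positive function $L$ is the antisymmetric matrix $\Omega[L]$ defined by
$$\partial_{ab^T-ba^T}\log L=d\cdot a^T\Omega[L]b.$$

**Lemma 2.2.** Let $D$ be a random $d\times m$ matrix and $Z$ an independent standard Gaussian matrix. Let $M$ take at most $2^B$ values and be a function of $D+\sigma Z$ and of independent randomness. Let $\psi(D)$ be the conditional probability, given $D$, of the realized value of $M$. Then w.o.p.
$$\|\Omega[\psi]\|_F^2\le\frac{C(B+d)\|D\|^2}{\sigma^2d^2},\qquad\|\Omega[\psi]\|\le\frac{C(\sqrt d+\sqrt m)\|D\|}{\sigma d}.$$

*Proof.* We have $\Omega[\psi]=(\Phi D^T-D\Phi^T)/d$, where $\Phi=\nabla\log\psi=\sigma^{-1}\mathrm E[Z\mid D,M]$. By Jensen's inequality, $\psi\exp\langle Y,\sigma\Phi\rangle\le\exp(\|Y\|_F^2/2)$ for all $Y$. Hence $\sigma^2\|\Phi\|_F^2\le2\log(1/\psi)$. The event $\psi<2^{-B}e^{-d}$ has probability at most $e^{-d}$, which gives the first bound. The second follows from $\sigma\|\Phi\|\le\mathrm E[\|Z\|\mid D,M]$. ∎

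Suppose that a collection $\mathcal R$ has a rotation-invariant law, and that $\omega$ has conditional density $L(\mathcal R,\omega)$. Let the derivatives act on $\mathcal R$ only. Invariance gives, for vectors $a,b$ depending on $(\mathcal R,\omega)$,
$$\mathrm E\sum_{i,j}\partial_{ij}(a_ib_j)+d\,\mathrm E\,a^T\Omega[L]b=0.\tag{2.6}$$
If $G$ transforms by conjugation and $u$ is held fixed, then $\partial_AG=AG-GA$. For any matrix $N$, direct summation gives
$$\sum_{i,j}a_i\big(N\partial_{ij}(Gu)\big)_j=-\operatorname{tr}N\,\langle a,Gu\rangle+\operatorname{tr}(NG)\langle a,u\rangle+\langle Gu,Na\rangle-\langle u,NGa\rangle.\tag{2.7}$$

### 2.4 Detailed Algorithm

**Algorithm 2.1 (Filtered iteration).** The input is a filter $F$ with $F(\lambda)=1$, a batch parameter $h$, and integers $k$ and $\ell$.

1. Draw a standard Gaussian matrix $V\in\mathbb R^{d\times k}$.
2. Repeat $\ell$ times: read $r$ batches and set $V\leftarrow F(\hat\Sigma)V$.
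3. Let $\hat v$ be a leading left singular vector of $V$.
4. Repeat $\lceil\log\log d\rceil$ times: read a batch of $\lceil d\sqrt{\log d}\rceil$ samples and set $\hat v\leftarrow\hat\Sigma\hat v/|\hat\Sigma\hat v|$.

Step 2 stores the $2^r$ ordered partial products $\hat\Sigma_{t_j}\cdots\hat\Sigma_{t_1}V$. Each is accumulated one sample at a time.

## 3 Main Results

We first set up the lower bound. Let the eigenvectors, including the sign of $v$, be Haar distributed. Fix the seed. Assume $d\le S\le d^{2-\delta}$ and $n=O(d\log d)$.

In Sections 3.1, 3.2 and 4.1–4.3, the samples have covariance $\Sigma+2\sigma^2I$, where $\sigma>0$ is fixed. The symbols $\lambda,\mu_b,K$ there refer to $\Sigma$. We remove this shift by Lemma 2.1.

Cut the stream into blocks of $m=\lfloor\varepsilon d\rfloor$ samples, where $\varepsilon$ is a small constant. Write block $t$ as
$$X_t=D_t'+\sigma Z_t',\qquad D_t'=D_t+\sigma Z_t.$$
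Here $D_t$ has i.i.d. $N(0,\Sigma)$ columns, and $Z_t,Z_t'$ are independent standard Gaussian matrices.

Let $M_t$ be the state after block $t$, and put $W_t=(M_1,\dots,M_t)$. Let $\psi_t(D'_t)$ be the probability of the realized $M_t$ given $D_t'$ and $W_{t-1}$. Put $\Omega_t=\Omega[\psi_t]$. By Lemma 2.2, w.o.p.
$$\|\Omega_t\|\le C,\qquad\|\Omega_t\|_F^2\le CS/d.\tag{3.1}$$

Let $\mathrm E_t$ denote expectation given $(v,\Sigma,W_t)$. Under this conditioning the blocks are independent. The conditional law of block $i\le t$ depends on $W_t$ only through $W_i$.

### 3.1 Increments of One Block

Let $P_*=P_1+vv^T$, with range $\mathcal E$ and rank $d_*$. Put $\Sigma^\circ=\Sigma-(\lambda-\mu_1)vv^T$. Given $\Sigma^\circ$, the vector $v$ is uniform on the unit sphere of $\mathcal E$.

Let $s_t$ be $1/d_*$ times the gradient on this sphere of $v\mapsto\log\mathrm P(W_t\mid\Sigma^\circ,v)$. Moving $v$ in a tangent direction $y$ is the rotation generated by $yv^T-vy^T$, which fixes $\Sigma^\circ$. Hence
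$$s_t=\frac d{d_*}P_1\,\mathrm E_t\sum_{i\le t}\Omega_iv.\tag{3.2}$$

Put $\theta=\lambda/\mu_1-1$, $\beta=1-\mu_1/\lambda$, $\varepsilon_*=m/d_*$, and
$$Y_t=\frac{P_*D_tD_t^TP_*}{\mu_1d_*},\qquad R_t=(1+\varepsilon_*\theta-\beta Y_t)^{-1}P_*.$$
W.o.p. $\|Y_t\|\le1+C\sqrt\varepsilon$. Since $\beta<1$, the inverse is bounded for small $\varepsilon$. We apply a smooth cutoff outside this spectral range, so that $R_t$ is bounded and Lipschitz everywhere.

The Marchenko–Pastur equation at $z=(1+\varepsilon_*\theta)/\beta$ has the solution $G=\beta$. Therefore $\operatorname{tr}R_t/d_*\to1$. Define
$$U_t=c_dP_1R_tP_1,\qquad\Delta=\frac{\sqrt S}d\log^2d,$$
where $c_d\to1$ is chosen so that $\mathrm E\operatorname{tr}U_t=d_1$.

The first lemma says that the score of any algorithm obeys a linear recursion.

**Lemma 3.1.** Uniformly in $t$ and in the algorithm,
$$\|\Omega_tv-\Omega_tU_ts_{t-1}\|_{L^2}+\|s_t-\mathrm E_t[U_ts_{t-1}]\|_{L^2}=o(\Delta+\|s_{t-1}\|_{L^2}).$$
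Moreover, for large $d$, every unit vector $\hat v$ determined by $W_t$ satisfies $\|\langle\hat v,v\rangle\|_{L^2}\le2\|s_t\|_{L^2}+\Delta$.

### 3.2 Linearization over Several Blocks

The matrix $U_t$ involves the eigenspace $P_1$, which the algorithm does not know. We now identify the part of $U_t\cdots U_1$ that it can use.

Fix $r$. For each $d$, choose an algorithm and a starting block $t_0=O(\log d)$. Relabel the blocks $t_0+1,\dots,t_0+r$ as $1,\dots,r$, and call the earlier blocks the *past*. Limits in $d$ are taken along an arbitrary nonprincipal ultrafilter. Since all these choices are arbitrary, a numerical bound on such limits holds uniformly, up to $o(1)$.

Put $H_t=(D_tD_t^T/d)^{1/2}$. Let $\mathcal A$ be the algebra of sequences of random matrices generated by $P_1$, the $U_t$, and the $f(H_t)$ with $f$ bounded and Lipschitz, for $1\le t\le r$. Its elements are bounded and transform by conjugation. Given $\Sigma$, they are $O(d^{-1/2})$-Lipschitz functions of $(D_1,\dots,D_r)$.

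Let $\mathcal H$ be the Hilbert space obtained by completing $\mathcal AP_1$ under the semi-inner product
$$\langle G,G'\rangle_{\mathcal H}=\lim\mathrm E\operatorname{tr}(G^TG')/d_1.$$
Let $\mathcal L_t$ be the closed span of the time-ordered products $f_t(H_t)\cdots f_1(H_1)P_1$. Let $\mathcal P_t$ be the orthogonal projection onto $\mathcal L_t$.

Let $\xi$ be an independent standard Gaussian vector. Let $u$ be any vector determined by $v+\xi/\sqrt d$ and by the matrices $D_i',Z_i'$ of the past. Assume that $|u|\le d$ and that $u$ takes at most $e^{Cd\log d}$ values.

**Lemma 3.2.** For every $G\in\mathcal AP_1$ and $1\le t\le r$,
$$\mathcal N_t(G):=\lim\frac{\|\Omega_tGu\|_{L^2}}{\|u\|_{L^2}+\Delta}\le C\|\mathcal P_tG\|_{\mathcal H},$$
where $C$ does not depend on $G$ or $r$.

The space $\mathcal L_t$ allows arbitrary functions of each block. For short blocks, affine functions are almost as good.

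**Lemma 3.3.** There is $C_1$ such that, for small $\varepsilon$ and $h=\varepsilon(1+C_1\sqrt\varepsilon)$,
$$\|\mathcal P_t(U_t\cdots U_1)\|_{\mathcal H}^2\le(1+\varepsilon^{3/2})^tK(h,t).$$

### 3.3 The Threshold

The upper bound rests on the following lemma.

**Lemma 3.4.** Let $F(\lambda)=1$ and $B^2=\max_aQ_a(F)<1$. Let $\frac12\log^4d\le k\le d^{1-c}$. For a suitable $\ell=(1+o(1))\log(d/k)/\log(1/B^2)$, Algorithm 2.1 gives $\langle\hat v,v\rangle^2\to1$ in probability. It can be run with $O(kd\log d)$ bits.

**Theorem 3.1.** Suppose Assumption 2.1 holds. Fix $1\le\alpha<2$ and $\tau>0$. Let $S=d^{\alpha+o(1)}$ and $n=\lfloor\tau d\log d\rfloor$.

1. If the eigenvectors are Haar distributed, every $S$-bit online algorithm satisfies
$$\mathrm E\langle\hat v,v\rangle^2\le d^{\,\alpha-2+\rho\tau+o(1)}.$$
In particular, the overlap tends to zero if $\tau<(2-\alpha)/\rho$.
2. Suppose $\tau>(2-\alpha)/\rho$ and $S\ge d\log^6d$. Then Algorithm 2.1, with a suitable filter, uses at most $S$ bits and $n$ samples. It gives $\langle\hat v,v\rangle^2\to1$ in probability, uniformly in the eigenvectors.

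*Proof.* For item 1 we may assume $S\ge d$. Write the true covariance matrix as $\Sigma+2\sigma^2I$ with $\sigma$ small. Put $a_t=\|\sum_{i\le t}\Omega_iv\|_{L^2}$. By (3.2), $\|s_t\|_{L^2}\le Ca_t$.

Consider $r$ consecutive blocks, relabelled as in Section 3.2. Iterate Lemma 3.1, using the conditional independence of the blocks. For $t\le r$ this gives
$$\|s_{t-1}-\mathrm E_{t-1}[U_{t-1}\cdots U_1s_0]\|_{L^2}=o(a_0+\Delta).$$
Let $u^\circ$ be the sum of $\Omega_iv$ over the past. Lemma 3.1, Jensen's inequality and (3.2) give
$$\begin{aligned}\|\Omega_tv\|_{L^2}&\le\|\Omega_tU_t\cdots U_1s_0\|_{L^2}+o(a_0+\Delta)\\&\le C\|\Omega_tU_t\cdots U_1u^\circ\|_{L^2}+o(a_0+\Delta).\end{aligned}$$

Let $u$ be the sum of $\Omega_i(v+\xi/\sqrt d)$ over the past, rounded to $d^{-1}\mathbb Z^d$. Set $u=0$ if its norm exceeds $d$. By (3.1), $\|u-u^\circ\|_{L^2}=o(\Delta)$. Apply Lemmas 3.2 and 3.3 to this $u$, and sum over $t\le r$. For large $d$,
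$$(a_r+\Delta)^2\le Cr^2(1+\varepsil&#111;n^{3/2})^rK(h,r)\,(a_0+\Delta)^2,$$
with $C$ independent of $r$.

The stream consists of $n/(rm)+O(1)$ such groups of blocks; we let the algorithm ignore extra samples to complete the last group. At the start of the stream $a=0$. The last assertion of Lemma 3.1 now yields
$$\mathrm E\langle\hat v,v\rangle^2\le\frac S{d^2}\,e^{\tilde\rho n/d}\,d^{o(1)},\qquad\tilde\rho=\frac{\log(Cr^2K(h,r))}{\varepsilon r}+\sqrt\varepsilon.\tag{3.3}$$
Let $r\to\infty$, then $\varepsilon\to0$, then $\sigma\to0$. By Lemma 2.1, the upper limit of $\tilde\rho$ is at most $\rho$.

For item 2, choose a filter whose value in (2.4) exceeds $(2-\alpha)/\tau$, and normalize it so that $F(\lambda)=1$. Apply Lemma 3.4 with $k=\lfloor S/(d\log^2d)\rfloor$. The number of samples used is
$$(1+o(1))\frac{rh}{\log(1/B^2)}(2-\alpha)\,d\log d,$$
which is less than $n$ for large $d$. ∎

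Comparing (3.3) with item 2, and using Lemma 2.1, also gives
$$\rho=\lim_{h\to0}\ \liminf_{r\to\infty}\frac{\log K(h,r)}{rh}.$$
Each $K(h,r)$ is found by solving a linear system of size $2^r$.

### 3.4 Comparison with Oja's Algorithm

Oja's iteration with learning rate $\eta/d$ corresponds to the filters $\prod_t(1+h\eta x_t)$ with $h\to0$. For one factor, the matrix with entries (2.1) is
$$I+h\big(2\eta\operatorname{diag}(\mu_b)+\eta^2[\nu_b\mu_b\mu_{b'}]\big)+O(h^2).$$
The matrix in parentheses has largest eigenvalue $2\eta z$, where $z>\mu_1$ solves $\eta\sum_b\nu_b\mu_b^2/(z-\mu_b)=2$. As $r\to\infty$ and $h\to0$, the value of these filters in (2.4) thus tends to $2\eta(\lambda-z)$. The best constant learning rate gives
$$\rho_{\rm Oja}=\max_{\mu_1<z<\lambda}\frac{4(\lambda-z)}{\sum_b\nu_b\mu_b^2/(z-\mu_b)}.\tag{3.4}$$

**Theorem 3.2.** If $q=1$, then $\rho_{\rm Oja}=\rho=\rho_{\rm off}=(\lambda/\mu_1-1)^2$. If $q\ge2$, then $\rho_{\rm Oja}<\rho\le\rho_{\rm off}$. The ratio $\rho/\rho_{\rm Oja}$ is unbounded already for $q=2$.

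*Proof.* For $q=1$, evaluate (3.4) and use Lemma 2.1.

For $q\ge2$, let $z(s)$ be a real rational function with a simple pole at infinity. Suppose that no $z-\mu_b$ vanishes in $\operatorname{Re}s\ge0$, and that $z(s_0)=\lambda$ for some $s_0>0$. We claim that
$$\rho\ge\frac{2s_0}{\mathcal I(z)},\qquad\mathcal I(z)=\sum_b\frac{\nu_b\mu_b^2}{2\pi}\int_{\mathbb R}\frac{d\omega}{|z(i\omega)-\mu_b|^2}.\tag{3.5}$$
By rescaling $s$, it suffices to show that $\mathcal I(z)<1$ implies $\rho\ge2s_0$.

Take a minimal realization $1/z(s)=y^T(sI-A)^{-1}w$, and put
$$F_r=y^T\prod_{t=1}^r\big(I+h(A+x_twy^T)\big)w,\qquad g_b(j)=F_j(\mu_b).$$
Each derivative in (2.2) equals $h^{|I|}$ times a product of factors $g_b(j)$, one for each gap of $I$. Hence
$$\sum_rQ_a(F_r)\le C\sum_jg_a(j)^2\ \sum_{l\ge0}\Big(\sum_b\nu_b\mu_b^2\,h\sum_jg_b(j)^2\Big)^l.$$
The sequence $g_b$ is the Euler discretization of the function with Laplace transform $1/(z-\mu_b)$. By Plancherel's theorem, the expression in parentheses tends to $\mathcal I(z)$ as $h\to0$. So $Q_a(F_r)$ is bounded in $r$ for small $h$. Since $s_0$ is a pole of $1/(z-\lambda)$, we have $\limsup_r|F_r(\lambda)|^{1/r}\ge1+hs_0$. This proves (3.5).

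Let $z_0$ attain the maximum in (3.4). Put $s_0=\lambda-z_0$, $s_b=z_0-\mu_b$, and
$$z(s)=z_0+s+\zeta\Big(\frac{s-s_0}{s+1}\Big)^2.$$
At $\zeta=0$, (3.5) gives $\rho_{\rm Oja}$. Its hypotheses persist for small $\zeta$. By Cauchy's formula,
$$\frac{d\mathcal I}{d\zeta}\Big|_{\zeta=0}=-\sum_b\frac{\nu_b\mu_b^2}{2s_b^2}\Big(\frac{s_b-s_0}{s_b+1}\Big)^2.$$
This is negative because the $s_b$, $1\le b\le q$, are distinct. Thus $\rho>\rho_{\rm Oja}$. The improving filter has a three-dimensional realization, so its recursion keeps three vectors in place of one.

Finally, take $\lambda=2$, $\mu_1=2-\gamma$, $\mu_2=1$ and $\nu_1=\gamma^2$, with $\gamma$ small. Then $\rho_{\rm Oja}\le4\gamma/(1-\gamma^2)$. Choose $h=100$, $r=\lceil\log(1/\gamma)\rceil+1$ and $F=(x_1-\mu_1)\prod_{t=2}^r(x_t-1)$.

Let $A_t$ and $B_t$ be the path sums (2.2) for the first $t$ factors, ending at levels 1 and 2 respectively. For either starting level,
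$$A_1\le\frac{4\gamma^2}h,\quad B_1\le2,\quad A_{t+1}\le A_t+\frac{2\gamma^2B_t}h,\quad B_{t+1}\le\frac{2A_t+B_t}h.$$
Induction gives $A_t\le\gamma^2/5$ and $B_t\le2\cdot100^{1-t}+\gamma^2/100$ for $t\le r$. Thus $Q_a(F)\le\gamma^2/4$, while $F(\lambda)=\gamma$. It follows that $\rho\ge c/\log(1/\gamma)$. ∎

## 4 Proofs

### 4.1 Proof of Lemma 3.1

We first integrate by parts in $v$. Condition on $\Sigma^\circ$, $X_1,\dots,X_{t-1}$ and $D_t,Z_t,Z'_t$. On the unit sphere of $\mathcal E$, the density of $v$ is proportional to
$$\exp\big(d_*\,v^T(\Theta+\beta Y_t)v/2\big).$$
Here $\Theta$ is a constant multiple of $P_*\sum_{i<t}X_iX_i^TP_*/d_*$, so $\|\Theta\|\le C\log d$ w.o.p. Put
$$\Xi=(1-1/d_*)v-(I-vv^T)(\Theta+\beta Y_t)v.$$

For $y\in\mathcal E$, the tangent field $y-\langle y,v\rangle v$ has divergence $-(d_*-1)\langle y,v\rangle$. So for smooth $\varphi$, the conditional mean of $d_*\langle y,\Xi\rangle\varphi$ equals that of the derivative of $\varphi$ along this field. Taking $\varphi=\langle y,\Xi\rangle$ bounds the conditional mean of $\langle y,\Xi\rangle^2$ by $C(1+\|\Theta\|+\|Y_t\|)|y|^2/d$.

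The matrix $\Omega_tR_t$ is determined by the conditioning variables. Summing over its rows and using (3.1),
$$\mathrm E|\Omega_tR_t\Xi|^2=O(Sd^{-2}\log d)=o(\Delta^2).\tag{4.1}$$

By Jensen's inequality, (4.1) remains true when $\Xi$ is replaced by its mean given $(v,\Sigma,W_{t-1},D_t,Z_t,Z_t')$. The score of a statistic is the conditional mean of the score of the data. Therefore $(I-vv^T)\Theta v$ is replaced by $s_{t-1}$.

The variable $\beta v^TY_tv$ has the law of $\theta\chi^2_m/d_*$. So the conditional mean of $\Xi$ is
$$(1+\varepsilon_*\theta-\beta Y_t)v-s_{t-1},$$
up to an $L^2$ error $O(d^{-1/2})$. Consequently
$$\|\Omega_tv-\Omega_tR_ts_{t-1}\|_{L^2}=o(\Delta).\tag{4.2}$$

Repeat this argument, conditioning only on $\Sigma^\circ,X_1,\dots,X_t$ and using $\hat v^T$ in place of $\Omega_tR_t$. It gives $\|\langle\hat v,(1-1/d_*)v-s_t\rangle\|_{L^2}=o(\Delta)$. This proves the last assertion of the lemma.

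Next we integrate by parts in the block. Given $(v,\Sigma,W_t)$, the pair $(D_t,D_t')$ has density proportional to $\exp(d_*\beta v^TY_tv/2)\psi_t(D_t')$ with respect to a law invariant under rotations of $\mathcal E$. Apply (2.6) and (2.7) within $\mathcal E$, rotating only this pair. Take $a=y$ fixed in the range of $P_1$, and $b=R_ts_{t-1}$.

Along $yb^T-by^T$, the derivative of $d_*\beta v^TY_tv/2$ is $-d_*\beta\langle v,b\rangle\langle y,Y_tv\rangle$. We obtain
$$\frac d{d_*}P_1\mathrm E_t[\Omega_tR_ts_{t-1}]=\mathrm E_t\Big[P_1R_ts_{t-1}-\frac{\operatorname{tr}R_t}{d_*}s_{t-1}+\beta\langle v,R_ts_{t-1}\rangle P_1Y_tv\Big].\tag{4.3}$$
By (3.2) and (4.2), the left side is $s_t-s_{t-1}$ up to an $L^2$ error $o(\Delta)$.

Given $(v,\Sigma,W_{t-1})$, the block is invariant under rotations of the range of $P_1$. Hence
$$\|\langle v,R_ts_{t-1}\rangle\|_{L^2}\le Cd^{-1/2}\|s_{t-1}\|_{L^2}.$$
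Under the same conditioning, $\operatorname{tr}R_t/d_*\to1$ in $L^2$. Substituting these estimates and $c_d\to1$ into (4.2) and (4.3) proves the lemma. ∎

### 4.2 Proof of Lemma 3.2

Given $\Sigma$, the blocks $D_1,\dots,D_r$ are independent of $u$. Their law is invariant under orthogonal maps of each eigenspace. So the conditional mean of any element of $\mathcal A$ is scalar on each eigenspace. For $G\in\mathcal AP_1$ this gives
$$\mathrm E[G\mid\Sigma]=\frac{\mathrm E\operatorname{tr}G}{d_1}P_1,\qquad\mathrm E|Gu|^2=\frac{\mathrm E\operatorname{tr}G^TG}{d_1}\,\mathrm E|P_1u|^2.\tag{4.4}$$
By (3.1), $\mathcal N_t(G)\le C\|G\|_{\mathcal H}$. Thus $\mathcal N_t$ extends to a continuous seminorm on $\mathcal H$, and it suffices to show that it vanishes on $\mathcal L_t^\perp$. We do this by induction on $t$. Divide $u$ by $\|u\|_{L^2}+\Delta$, so that $\|u\|_{L^2}\le1$.

*Step 1: the score.* In (2.6), let $\mathcal R$ consist of $v$, $\Sigma$, all the $D_i$, and $D_1',\dots,D_{t-1}'$. Let $\omega=(W_{t-1},u,D_t',Z_t')$. Then $\Omega_t$ is a function of $\omega$ alone. The conditional density of $\omega$ factors, and its rotation score is
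$$\Omega=\Omega_{\rm past}+\sum_{1\le i<t}\Omega_i+\Omega_Z,\qquad\Omega_Z=\frac{Z_tD_t^T-D_tZ_t^T}{\sigma d}.$$
W.o.p. $\|\Omega_Z\|\le C$.

The term $\Omega_{\rm past}$ is the score of $(W_0,u)$. Apply Lemma 2.2 to the matrix formed by the past $D_i$ and the column $\sigma\sqrt d\,v$, with $B=O(S\log d)$. W.o.p.,
$$\|\Omega_{\rm past}\|_F^2=O(Sd^{-1}\log^2d)=o(d).\tag{4.5}$$

*Step 2: spectral windows.* Fix a small $\zeta>0$. Let $\phi_j$ be the hat function of height one supported on $[(j-1)\zeta,(j+1)\zeta]$, and put $\pi_j=\phi_j(H_t)$. Use $O(1/\zeta)$ indices $j\ge0$, enough that $\sum_j\pi_j=I$ w.o.p. Let $\bar\pi_j$ be the spectral projector of $H_t$ for the support of $\phi_j$.

Put $p_j=\lim\mathrm E\operatorname{tr}\pi_j/d$. Call $j$ *good* if $p_j\ge\zeta^{3/2}$. Let $\pi_{\rm bad}$ be the sum of $\pi_j$ over the other indices. Its limiting normalized trace is at most $C\sqrt\zeta$. Hence
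$$\|\pi_{\rm bad}G\|_{\mathcal H}\to0\quad\text{as }\zeta\to0,\qquad\text{for every }G\in\mathcal H.\tag{4.6}$$
This is immediate for bounded $G$, and it extends by density because $\|\pi_{\rm bad}\|\le1$.

*Step 3: rotation within one window.* Fix $G\in\mathcal AP_1$ and a good index $j$. Write $\pi=\pi_j$ and
$$w=\Omega_t^T\Omega_tGu,\qquad\gamma=\frac{\mathrm E\operatorname{tr}(\pi G)}{d_1},\qquad G'=\pi G-\gamma P_1.$$
By (4.4), $\mathrm E[G'\mid\Sigma]=0$. Apply (2.6) with $a=\pi w$ and $b=G'u$. Use (2.7), together with $\partial_{il}=-\partial_{li}$ when the derivative falls on $a$. There are three contributions:

- Differentiating $G'$ gives $-d\langle a,b\rangle+\operatorname{tr}G'\,\langle a,u\rangle+O(|u|^2)$.
- Differentiating the factor $\pi$ in $a$ gives $d\langle a,b\rangle-\operatorname{tr}\pi\,\langle b,w\rangle+O(|u|^2)$.
- Differentiating $w$ gives $O((1+\|\Omega_t\|_F^2)|u|^2)$. Here (2.7) is used with $N=\pi\Omega_t^T\Omega_t$.

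The terms $\pm d\langle a,b\rangle$ cancel. By Gaussian concentration, $\operatorname{tr}G'/d$ and $\operatorname{tr}\pi/d$ are within $o(1)$ of their means w.o.p. Dividing by $d$ gives
$$p_j\lim\mathrm E\langle G'u,w\rangle=\lim\mathrm E\,(\pi w)^T\Omega G'u.\tag{4.7}$$

The past contributes nothing to this limit. Indeed, $G'$ has conditional mean zero and is conditionally independent of the past given $\Sigma$. The Poincaré inequality, applied to each row of $\Omega_{\rm past}$, and (4.5) give
$$\mathrm E|\Omega_{\rm past}G'u|^2\le C_G\,d^{-1}\,\mathrm E\big[\|\Omega_{\rm past}\|_F^2|u|^2\big]=o(1).$$
The other parts of $\Omega$ are bounded w.o.p. In them, and on the left of (4.7), we may replace $G'$ by $\pi G$ at a cost of $O(|\gamma|\,\|w\|_{L^2})$.

*Step 4: the current block.* A rotation inside a narrow window almost commutes with $H_t$. We use this to bound the term with $\Omega_Z$.

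Put $A=(\pi w)(\pi Gu)^T-(\pi Gu)(\pi w)^T$. Write $D_t=\sqrt d\,H_tJ$, where the columns of $J$ form an orthonormal basis of the range of $H_t$. Then
$$(\pi w)^T\Omega_Z\pi Gu=\frac{\langle Z_t,AH_tJ\rangle}{\sigma\sqrt d}.$$

Given $H_t$ and the other components of $\mathcal R$, the basis $J$ is uniformly distributed. As a function of $(\mathcal R,\omega)$, the matrix $A$ does not depend on $J$. So the flow $J\mapsto\exp(sJJ^TAJJ^T)J$ preserves this conditional law. Its velocity in $D_t$ is $\sqrt d\,H_tAJ$. Integration by parts along it gives $\mathrm E\langle Z_t,H_tAJ\rangle=0$.

We may therefore replace $AH_t$ by $A\tilde H-\tilde HA$ in the expectation, where $\tilde H=H_t-j\zeta I$.

The matrix $Z_t$ is independent of $D_t$. Also $\|\tilde H\pi\|\le\zeta$ and $\|\tilde H\pi\|_F^2\le\zeta^2\operatorname{tr}\pi$. Chevet's inequality and concentration give, w.o.p.,
$$\|\pi Z_tJ^T\tilde H\pi\|+\|\pi\tilde HZ_tJ^T\pi\|\le C\zeta\sqrt{\operatorname{tr}\pi}.$$
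Expanding the commutator into its four terms, we obtain
$$\lim\big|\mathrm E(\pi w)^T\Omega_Z\pi Gu\big|\le C\zeta\sqrt{p_j}\,\lim\mathrm E\,|\bar\pi_jw|\,|\bar\pi_jGu|.\tag{4.8}$$

*Step 5: summation.* Divide (4.7) by $p_j$, use (4.8), and sum over the good windows. For these, $\zeta/\sqrt{p_j}\le\zeta^{1/4}$. Also $\sum_j|\bar\pi_jy|^2\le3|y|^2$ for every $y$. The bad windows contribute $\mathrm E\langle\pi_{\rm bad}Gu,w\rangle$, which we bound by (4.4).

Since $\lim\mathrm E\langle Gu,w\rangle=\mathcal N_t(G)^2$ and $\lim\|w\|_{L^2}\le C\mathcal N_t(G)$, the result is
$$\mathcal N_t(G)\le C\|\pi_{\rm bad}G\|_{\mathcal H}+C\zeta^{1/4}\|G\|_{\mathcal H}+C_{\zeta,t}\sum_j\Big(|\langle G,\pi_jP_1\rangle_{\mathcal H}|+\sum_{1\le i<t}\mathcal N_i(\pi_jG)\Big).\tag{4.9}$$
The constants in (4.9) do not depend on $G$, and every term is continuous on $\mathcal H$. So (4.9) holds for all $G\in\mathcal H$.

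Now let $G\perp\mathcal L_t$. We have $\pi_jP_1\in\mathcal L_t$. For $i<t$ we have $\pi_j\mathcal L_i\subset\mathcal L_t$, and hence $\pi_jG\perp\mathcal L_i$. By the induction hypothesis, which is not needed when $t=1$, the last sum in (4.9) vanishes. Letting $\zeta\to0$ and using (4.6) gives $\mathcal N_t(G)=0$. ∎

### 4.3 Proof of Lemma 3.3

Drop the block index. For bounded Lipschitz $f$, define
$$\Lambda(f)=\lim\frac{\mathrm E\operatorname{tr}(f(H)U)}{d_1},\qquad\tilde\kappa_{bb'}(f)=\lim\frac{\mathrm E\|P_bf(H)P_{b'}\|_F^2}{d_{b'}}.$$
Let $\mathsf F$ be a finite sum of tensors $f_1\otimes\dots\otimes f_t$. Let $G\in\mathcal L_t$ be the corresponding sum of ordered products. Integrate out the blocks from last to first, using that conditional means are scalar on each eigenspace. This gives
$$\langle G,U_t\cdots U_1\rangle_{\mathcal H}=\Lambda^{\otimes t}(\mathsf F),\qquad\|G\|_{\mathcal H}^2\ge\sum_{b_1,\dots,b_t}(\tilde\kappa_{b_11}\otimes\dots\otimes\tilde\kappa_{b_tb_{t-1}})(\mathsf F).\tag{4.10}$$
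The inequality drops the nonnegative terms from paths through the eigenspace of $v$.

Put $\Gamma=D^TD/d$ and $\Gamma_b=D^TP_bD/d$. In this proof, $O(\cdot)$ has constants independent of $\varepsilon$ and $f$. The singular value bounds give, w.o.p. and in spectral norm,
$$\Gamma_b=\nu_b\mu_b(I+O(\sqrt\varepsilon)),\qquad D^TRD/d=\nu_1\lambda(I+O(\sqrt\varepsilon)).$$
The second estimate uses $\mu_1/(1-\beta)=\lambda$.

Write $f(H)=f(0)I+Dg(\Gamma)D^T/d$, where $g(y)=(f(\sqrt y)-f(0))/y$. Let $\bar g$ and $\|g\|^2$ be the limits of the means of $\operatorname{tr}g(\Gamma)/m$ and $\operatorname{tr}g(\Gamma)^2/m$ on the event just described. Then $|\bar g|\le\|g\|$.

The matrix $U-c_dR$ has bounded norm and rank at most two, so it does not affect normalized traces. Therefore
$$\begin{aligned}\Lambda(f)&=f(0)+\varepsilon\lambda\bar g+O(\varepsilon^{3/2}\|g\|),\\ \Lambda_b(f):=\lim\frac{\mathrm E\operatorname{tr}(P_bf(H))}{d_b}&=f(0)+\varepsilon\mu_b\bar g+O(\varepsilon^{3/2}\|g\|).\end{aligned}$$
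Expanding the square in the definition of $\tilde\kappa$ gives
$$\begin{aligned}\tilde\kappa_{bb'}(f)&=\mathbf 1_{b=b'}\big(\Lambda_b(f)^2-(\Lambda_b(f)-f(0))^2\big)+\lim\frac{\mathrm E\operatorname{tr}\big(g(\Gamma)\Gamma_bg(\Gamma)\Gamma_{b'}\big)}{d_{b'}}\\&\ge\mathbf 1_{b=b'}\Lambda_b(f)^2+(1-C\sqrt\varepsilon)\,\varepsilon\nu_b\mu_b\mu_{b'}\|g\|^2.\end{aligned}$$

Associate with $f$ the affine function $\hat f(x)=\Lambda(f)+\varepsilon\bar g\,(x-\lambda)$. This map is linear, and $\hat f(\lambda)=\Lambda(f)$. Moreover $\hat f(\mu_b)=\Lambda_b(f)+O(\varepsilon^{3/2}\|g\|)$, so
$$\hat f(\mu_b)^2\le(1+\varepsilon^{3/2})\Lambda_b(f)^2+C\varepsilon^{3/2}\|g\|^2.$$
For $h=\varepsilon(1+C_1\sqrt\varepsilon)$ with $C_1$ large, it follows that
$$\kappa^h_{bb'}(\hat f)\le(1+\varepsilon^{3/2})\tilde\kappa_{bb'}(f)\qquad\text{for all }b,b'.$$

Inequalities between positive semidefinite forms pass to tensor products. Apply $f\mapsto\hat f$ in each factor of $\mathsf F$, and call the resulting polynomial $F$. By (4.10),
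$$\langle G,U_t\cdots U_1\rangle_{\mathcal H}^2=F(\lambda)^2\le K(h,t)Q_1(F)\le(1+\varepsilon^{3/2})^tK(h,t)\|G\|_{\mathcal H}^2.$$
Such $G$ are dense in $\mathcal L_t$. ∎

### 4.4 Proof of Lemma 3.4

Here the samples have covariance $\Sigma$. Write $\mathbf F=F(\hat\Sigma)$ for one iteration. With probability $1-O(e^{-cd})$, all its batch matrices have norm $O(\sqrt d)$. On this event $\|\mathbf F\|=O(1)$, and $\mathbf F$ is an $O(d^{-1/2})$-Lipschitz function of the data.

For fixed unit $x$, Gaussian concentration therefore applies to $v^T\mathbf Fx$ and $|\mathbf Fx|^2$. Each is within $d^{-1/2}\log d$ of its mean w.o.p. By a net argument, the deviations are $o(1)$ uniformly over the unit vectors of any fixed $k$-dimensional subspace, w.o.p.

Let $V$ be the current matrix, and put $a=V^Tv$ and $a^+=(\mathbf FV)^Tv$. Use (2.3) and $\mathrm E\,v^T\mathbf F=v^T$. W.o.p.,
$$\begin{gathered}|a|-d^{-1/2}\log d\,\|V\|\le|a^+|\le|a|+o(1)\|V\|,\\ \|\mathbf FV\|\le(B+o(1))\|V\|+C_F|a|.\end{gathered}\tag{4.11}$$
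The lower bound uses the single vector $Va/|a|$. The last bound uses $V=(I-vv^T)V+va^T$.

Put $\varrho=\|V\|/|a|$. Initially $\varrho=O(\sqrt{d/k})$ w.o.p. While this bound holds, $d^{-1/2}\varrho\log d=O(1/\log d)$. So (4.11) gives
$$\varrho^+\le(B+o(1))\varrho+2C_F.$$
After $(1+o(1))\log(d/k)/\log(1/B^2)$ iterations, $\varrho$ is at most a constant $C'$, and it remains so.

At that time, rescale so that $|a|=1$, and write $V=Vaa^T+V'$. Then $V'^Tv=0$ and $\|V'\|\le C'$. Perform a fixed number $j$ of further iterations. By (4.11), the image of $V'$ has norm at most $C'B^j+o(1)$, which is below $1/2$ for suitable $j$. The image of $Vaa^T$ has rank one.

The final matrix $V$ thus has second singular value at most $1/2$, while $|V^Tv|=1+o(1)$ and $\|V\|=O(1)$. Since
$$|V^Tv|^2\le\|V\|^2\langle\hat v,v\rangle^2+1/4,$$
the overlap after step 3 is bounded below by a positive constant.

In step 4, every batch satisfies $\|\hat\Sigma-\Sigma\|=o(1)$ w.o.p. Each iteration multiplies the tangent of the angle to $v$ by at most $\mu_1/\lambda+o(1)$ and adds $o(1)$. The angle therefore tends to zero. This step uses $o(d\log d)$ samples.

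W.o.p. all stored entries are bounded by a power of $d$, and $|V^Tv|\ge1$ throughout step 2. Round the stored entries after each sample to a sufficiently small fixed power of $1/d$. The rounding errors within an iteration are absorbed by the error terms above. Each entry then takes $O(\log d)$ bits, and there are $O(kd)$ entries. ∎

## 5 Conclusion

For Gaussian data with finitely many noise levels, the sample threshold of one-pass PCA with $S$ bits is $\rho^{-1}d\log(d^2/S)$. Linear iterations attain it. Oja's iteration with a constant learning rate has the optimal exponent only for white noise.

Several questions remain open. We have no closed form for $\rho$ when $q\ge2$. Our algorithm uses the eigenvalues, and we do not know whether the same threshold can be reached without them. The proof uses eigenspaces of dimension proportional to $d$, so it does not cover continuous limiting spectra. It also does not cover several components, several passes, or memory proportional to $d^2$.
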